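# Last-Iterate Convergence Without a Computable Rate: No-Regret Learning in Ultimatum Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When a firm and a worker play the ultimatum game using Follow the Regularized Leader (FTRL), their strategies approach equilibrium, and Kamp, Liebman and Fish bound the time this takes by a tower of exponentials. We ask what survives when agents have several bargaining partners and use one strategy against all of them. Convergence survives: in every such market, for all learning rates, reference points and initial strategies, Euclidean FTRL converges to a Nash equilibrium. Prediction does not. For every rational learning rate in $(0,1]$, there is a fixed market with thirteen possible offers in which it is undecidable, given the initial strategies, whether a certain wage settles at $3/4$ or at $1/6$. No computable function bounds the convergence time, and a run that starts from pure strategies can converge to an equilibrium with a noncomputable probability. These constructions use only pure strategies as the regularizer's reference points. If instead the workers' reference points are zero, then in every market the limit and the convergence time are computable.

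## 1 Introduction

Bargaining games have many equilibria, and these divide the surplus very differently. One reason to study learning in such games is that it selects among them. Kamp, Liebman and Fish [10] carry this out for the ultimatum game. They prove that FTRL with the Euclidean regularizer, centered at zero, is eventually always in an $\epsilon$-Nash equilibrium ($\epsilon$-NE). Their bound on the time required is a tower of exponentials plus a term logarithmic in $1/\epsilon$. They also simulate regularizers centered at pure strategies, called *reference points*, and observe convergence there too. Finally, they treat the map from initial strategies to limiting payoffs as a game in its own right.

A firm that posts a wage, however, usually posts it to many workers, and a worker carries one reservation wage to many firms. Each meeting is still an ultimatum game, but what an agent learns from one partner now affects the others. Does learning still converge, and can its outcome still be predicted?

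Our main result is that **FTRL converges to a Nash equilibrium in every market of ultimatum games, but no algorithm can determine the limit or bound the time to reach it**. Thus the convergence theorem of [10] extends to markets and to all reference points, while no version of its rate does, however tall the tower.

This is surprising because the dynamics are monotone: workers only ever become more willing to accept. There are also no payoff matrices to design, since every pair plays the same game for the same surplus. Nevertheless, firms can exchange information through the thresholds of the workers they share, and an infinite computation fits inside an arbitrarily small total concession by those workers.

We also identify the responsible parameter. When the workers use the zero reference point, as in the theorems of [10], the limit is computable in every market. With the pure reference points of their experiments, it need not be.

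Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the theorems and outlines their proofs, and Section 5 gives consequences for simulation. Complete proofs are in the appendices.

## 2 Related Work

The closest work is [10]. Our convergence proof strengthens its observation that the worker's highest threshold never rises, and our computability proof extends its unimodality and linear recurrence arguments to markets. Kamp and Fish [9] study unequal equilibria in a hiring market. Gale, Binmore and Samuelson [7] show that learning can sustain non-credible threats in the ultimatum game.

Learning can compute when the payoffs may be chosen freely. Andrade, Frongillo and Piliouras [2] prove that continuous-time replicator dynamics in matrix games is Turing complete, so that reachability is undecidable. In discrete time they obtain simulations of bounded length. Hirota [8] constructs games with noncomputable basin probabilities under replicator dynamics, and Chatziafratis, Roughgarden and Wang [6] encode polynomial-space computation in online gradient descent. Our simulation is exact in discrete time at arbitrarily small learning rates, uses one standard game, and lies inside a class in which every run converges. Anagnostides et al. [1] prove exponential lower bounds for FTRL in potential games. Their bounds concern the first visit to an approximate equilibrium, whereas we follow [10] in measuring the time after which play remains at one.

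Several ingredients are classical. Simulation of machines by piecewise linear maps goes back to [11, 13], and such simulations were used to prove undecidability of stability in [4]. Recording a history to make a computation reversible is Bennett's idea [3]. We use a discrete version of the quadratic B-spline [5]. Our noncomputable limit is a number of the kind introduced by Specker [14].

## 3 Preliminaries

**Setting.** Fix an integer $D>2$ and let $\mathcal A=\{0,\frac1D,\dots,1\}$. In the ultimatum game a firm chooses an offer $a\in\mathcal A$ and a worker chooses a threshold $\theta\in\mathcal A$. They receive $(1-a,a)$ if $\theta\le a$ and $(0,0)$ otherwise. Let $\mathcal X$ be the set of distributions on $\mathcal A$.

**Ultimatum markets.** A *market* has finitely many firms $i$ and workers $j$, and weights $\omega_{ij}\ge0$ describing how often they meet. Each agent's weights have sum in $(0,1]$. Two agents are *neighbors* if their weight is positive. In round $t$, agent $k$ plays one strategy $x_k^{(t)}\in\mathcal X$. Worker $j$ then accepts the offer $a$ with probability $F_j^{(t)}(a)=\sum_{\theta\le a}x^{(t)}_{j,\theta}$, and the utilities are
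$$u_i^{(t)}(a)=(1-a)\sum_j\omega_{ij}F_j^{(t)}(a),\qquad u_j^{(t)}(\theta)=\sum_i\omega_{ij}\sum_{a\ge\theta}a\,x^{(t)}_{i,a}.$$
The game of [10] is a single pair with weight one.

**Follow the Regularized Leader.** Fix a learning rate $\eta>0$, initial strategies $x_k^{(1)}$, and reference points $\alpha_k\in\mathbb R^{\mathcal A}$. A reference point is *pure* if it is the unit vector of an action, and we then identify it with that action. In particular, the pure reference point $0$ differs from the zero vector $\mathbf 0$. For $t\ge2$,
$$x_k^{(t)}=\arg\max_{x\in\mathcal X}\ \eta\Big\langle\sum_{\tau<t}u_k^{(\tau)},x\Big\rangle-\frac12\|x-\alpha_k\|_2^2. \tag{1}$$

**Convergence time.** A profile is an $\epsilon$-NE if no agent gains more than $\epsilon$ by deviating. Let $t_\epsilon$ be the least $t$ such that $x^{(\tau)}$ is an $\epsilon$-NE for all $\tau\ge t$. In statements about computability, all data are rational, so every iterate can be computed exactly. A real number is *computable* if an algorithm approximates it to any requested precision.

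We write $z_+=\max\{z,0\}$, coordinatewise for vectors, and $\Delta z(t)=z(t+1)-z(t)$.

## 4 Last-Iterate Convergence and Its Computability

We begin with convergence. For a single pair, the following theorem confirms what [10] observed experimentally for nonzero reference points.

**Theorem 1.** *In every market, for all $\eta>0$, all reference points and all initial strategies, the iterates of (1) converge to a Nash equilibrium.*

Each acceptance probability $F_j^{(t)}(a)$ is nondecreasing from round 2 on, so the workers converge. A threshold that survives forever can be responsible for only finitely much lost utility. This leaves each firm at most two offers in the limit, and its preference between them is eventually monotone.

So $t_\epsilon$ is always finite. Our main theorem shows that it cannot be bounded effectively.

**Theorem 2.** *For every rational $\eta\in(0,1]$ there is a market with $D=12$, pure reference points and a distinguished firm $f^*$, with the following property. From any instance of the halting problem one can compute an initial profile such that:*

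1. *if the instance does not halt, $f^*$ offers $3/4$ in every round;*
2. *if it halts, $f^*$ offers $1/6$ in every sufficiently late round.*

*In this market, $t_{1/300}$ is not bounded by any computable function of the initial profile. The number of agents is bounded independently of $\eta$.*

Theorem 2 rules out any analogue of the tower term in the bound of [10]. The next theorem rules out any analogue of the $\log(1/\epsilon)$ term, even for a single run.

**Theorem 3.** *For every rational $\eta\in(0,1]$ there are a market with $D=12$ and pure reference points, and a rational initial profile, such that the limiting equilibrium has a noncomputable coordinate. For this run, the function $k\mapsto t_{1/k}$ has no computable upper bound.*

We outline both proofs. Consider a firm that is nearly indifferent between offering $0$ and making one other offer, its *probe*. It probes with probability $y_+$, where $y$ measures the probe's cumulative advantage. Probing softens the firm's neighbors, and this changes the rate at which other firms accumulate advantage. The result is a second-order recurrence
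$$\Delta^2y(t)=K\,y(t)_+. \tag{2}$$

Two obstacles remain. First, the weights are nonnegative and act symmetrically, while we need an arbitrary signed matrix $K$. Here we use the fact that a softer worker accepts both the probe and the zero offer more often. Which effect dominates depends on the probe and on how many low thresholds the worker mixes over. Two probes and four kinds of worker suffice to realize every small $K$.

Second, $K$ must be small, because the weights and the learning rate are bounded. We therefore spread each step of a machine over many rounds, using splines to fade one configuration out and the next one in. This can be done exactly, in a dimension that does not depend on the slowdown.

Reference points are essential to this construction.

**Theorem 4.** *Suppose every worker has reference point $\mathbf 0$. Then one algorithm computes the limit and $t_\epsilon$ from the market, the parameters of (1), the initial profile and $\epsilon$. On each run, $t_\epsilon=O(\log(1/\epsilon))$ as $\epsilon\to0$.*

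In this case every firm eventually uses at most two adjacent offers, and the matrix in (2) is symmetric. Its spectrum is real, which lets an algorithm recognize that the supports will never change again.

## 5 Consequences for Simulation

**Pure initial strategies.** Theorem 2 stores its input in mixed strategies. The input can instead be stored in the graph of who meets whom.

**Corollary 5.** *Fix $D=12$ and a rational $\eta\in(0,1]$. Restrict to markets in which all positive weights are equal and all reference points and initial strategies are pure. Given such a market, it is undecidable whether a specified firm's offer converges to $3/4$ or to $1/6$. Theorem 3 also holds under this restriction.*

**Choosing initial strategies.** In Theorem 2, one worker's limiting payoff is $3/8$ in the first case and $1/12$ in the second. Hence the payoffs of the game of choosing initial strategies, introduced in [10], cannot be computed in markets even to within $1/8$.

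**Stopping rules.** The ultimatum experiments of [10] stop when no coordinate changes by more than $10^{-7}$ in a round. Every run constructed for Theorem 2 passes this test in round 3, including the runs in which the wage later collapses.

**Two players with private signals.** The markets of Theorems 2 and 3 have total weight below one. We may regard $\omega_{ij}$ as the probability that a single firm and a single worker meet and privately observe payoff-irrelevant signals $i$ and $j$. The Euclidean regularizer on signal-contingent strategies separates across signals and gives exactly (1). Both theorems therefore apply to this two-player game.

**Limitations.** These are worst-case results. The construction uses exact ties, and we claim no robustness to perturbation. It also uses the zero offer, which workers can reject at no cost. We leave open whether undecidability persists when all offers are positive, or for a single pair without signals.

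## A FTRL Always Converges in Ultimatum Markets

### A.1 Set-up

Define the *scores* $s_k^{(t)}=\alpha_k+\eta\sum_{\tau<t}u_k^{(\tau)}$. Update (1) projects the score vector onto $\mathcal X$. Thus $x_a=(s_a-\lambda)_+$, where $\lambda$ is the unique number making these masses sum to one. Adding a constant to all scores does not change $x$.

**Claim 1.** *For $t\ge2$, each agent's strategy has the following properties.*

*(a) If $s_a\le s_{a'}-1$, then $x_a=0$.*

*(b) If $a\ne a'$ and $r=x_a+x_{a'}$, then $x_a-x_{a'}$ equals $s_a-s_{a'}$ clipped to $[-r,r]$.*

*(c) If the reference point is pure and has been a best action in every earlier round, the agent plays it with probability one.*

*Proof.* Since $x_{a'}\le1$, we have $\lambda\ge s_{a'}-1$. This gives (a), which implies (c). Part (b) is immediate if both masses are positive or both are zero. If $x_a>0=x_{a'}$, then $s_a-s_{a'}\ge s_a-\lambda=r$. The remaining case is symmetric. ∎

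### A.2 Convergence

**Lemma 1.** *For every worker $j$, offer $a$ and round $t\ge2$, we have $F_j^{(t+1)}(a)\ge F_j^{(t)}(a)$.*

*Proof.* Between the two rounds, $s_\theta-\lambda$ changes by $\eta u_j^{(t)}(\theta)$ plus a constant. This change is nonincreasing in $\theta$. Hence $x_{j,\theta}^{(t+1)}-x_{j,\theta}^{(t)}$ is nonnegative on an initial segment of $\mathcal A$ and nonpositive afterwards. These differences sum to zero, so their partial sums are nonnegative. ∎

*Proof of Theorem 1.* By Lemma 1, each worker's strategy converges. The largest threshold in its support is nonincreasing from round 2 on, so it eventually equals a constant $w_j$. Fix a firm $i$ and let
$$b_i=\max\{w_j:\omega_{ij}>0\}.$$

Eventually all neighbors of $i$ accept $b_i$ surely. Every higher offer then loses a fixed amount per round against $b_i$, and is dropped by Claim 1(a).

Now let $0<a<b_i$, and choose a neighbor $j$ with $w_j=b_i$. Then
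$$\omega_{ij}\,a\sum_{\tau<t}x_{i,a}^{(\tau)}\le\sum_{\tau<t}\big(u_j^{(\tau)}(0)-u_j^{(\tau)}(b_i)\big).$$
The right side is bounded by Claim 1(a), because $b_i$ stays in the support of $j$. Hence $x_{i,a}^{(t)}\to0$.

The firm's mass on $\{0,b_i\}$ therefore tends to one. If $b_i=0$, its strategy converges. Otherwise, $u_i^{(t)}(0)-u_i^{(t)}(b_i)$ is eventually nondecreasing by Lemma 1, so it eventually has constant sign. The difference between the two scores thus has a limit in $[-\infty,\infty]$, and the strategy converges by Claim 1(b).

Finally, an action that is not a best response to the limiting profile falls linearly behind a best response in score. By Claim 1(a) it has no mass in the limit. ∎

## B Counter Machines as Slow Recurrences

A counter machine has finitely many states and finitely many counters $r_0,\dots,r_p\in\mathbb N$. Each state has one instruction, of one of three kinds:

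- jump to a given state;
- increment a counter and jump;
- test a counter, jumping to one state if it is zero, and otherwise decrementing it and jumping to another.

These machines simulate Turing machines. In particular, there is a fixed counter machine such that the halting problem reduces to deciding, from the initial counters, whether it reaches a given state [12].

Fix a machine with a distinguished state $q^*$. For a run with steps $n=0,1,\dots$, let $V$ be the set of steps at which the state is $q^*$. Let $A_n=2^{-r_0(n)}$ be the *amplitude*. By inserting idle steps, we assume $V\cap\{0,1,2\}=\emptyset$.

### B.1 One step forward and one step back

Call a map *one-layer* if it has the form $v\mapsto Q(Pv)_+$ for rational matrices $P,Q$. These maps include the rational linear maps and are closed under rational linear combinations.

Number the branches of all instructions $1,\dots,M$, and let $\tau_n$ be the branch taken at step $n$. Record the history by $h_0=0$ and $h_{n+1}=(h_n+2\tau_n)/(2M+1)$, so that $h_n\in[0,1]$. With $e(n)$ the indicator vector of the current state, put
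$$c(n)=A_n\big(e(n),\,2^{-r_0(n)},\dots,2^{-r_p(n)},\,h_n\big).$$
All coordinates of $c(n)$ lie in $[0,A_n]$.

**Lemma 2.** *There are one-layer maps $\Phi^+$ and $\Phi^-$, depending only on the machine, such that $c(n+1)=\Phi^+(c(n))$ and $c(n)=\Phi^-(c(n+1))$ on every run.*

*Proof.* The amplitude is the sum of the state coordinates, so it is a linear form $A$ in $c$. Each branch $\tau$ therefore acts on the configurations to which it applies by a linear map $T_\tau$, and is undone by a linear map $T'_\tau$. It remains to select the correct branch.

Suppose $\varphi$ and $\chi$ are linear forms with $\varphi\notin(-A,0)$ and $|\chi|\le CA$ on configurations. Then on configurations
$$\chi\cdot\mathbf 1\{\varphi\ge0\}=\big(\chi+C(2\varphi+A)\big)_+-\big(C(2\varphi+A)\big)_+. \tag{3}$$
Every linear form $\chi$ satisfies such a bound.

Consider a branch $\tau$ out of state $q$, and let $c_r$ be the coordinate of the tested counter, if there is one. Define
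$$\varphi_\tau=\begin{cases}c_q-A&\text{for an unconditional branch,}\\ 2(c_r-A)+2(c_q-A)&\text{for a zero branch,}\\ A-2c_r+2(c_q-A)&\text{for a decrement branch.}\end{cases}$$
At $c(n)$, this form is nonnegative if $\tau_n=\tau$ and at most $-A$ otherwise. So $c(n+1)=\sum_\tau\mathbf 1\{\varphi_\tau\ge0\}T_\tau c(n)$, and (3) gives $\Phi^+$.

For the reverse direction, let $\varphi'_\tau=(2M+1)c_h-2\tau A$, where $c_h$ is the last coordinate. At $c(n+1)$ this equals $A(h_n+2\tau_n-2\tau)$. It is nonnegative if $\tau_n\ge\tau$ and at most $-A$ otherwise. Hence
$$c(n)=\sum_\tau\big(\mathbf 1\{\varphi'_\tau\ge0\}-\mathbf 1\{\varphi'_{\tau+1}\ge0\}\big)T'_\tau c(n+1),$$
and (3) gives $\Phi^-$. ∎

### B.2 Slowing down

**Lemma 3.** *There are integers $d$ and $C$, depending only on the machine, with the following property. For every integer $N\ge2$ there is $K\in\mathbb Q^{d\times d}$, with entries at most $C/N$ in absolute value, such that every run yields a rational solution $(y(t))_{t\ge2}$ of (2) satisfying:*

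*(a) $y(2)$ and $y(3)$ are computable from the initial counters;*

*(b) $\sum_t\|y(t)\|_\infty\le CN\sum_nA_n$;*

*(c) $y_1(t)\ge0$ for all $t$, and $\sum_ty_1(t)=4N\sum_{n\in V}A_n$;*

*(d) $y_1(t)=0$ for $t\le N\min V$, where $\min\emptyset=\infty$;*

*(e) for each $n\in V$ there is $t\ge n$ with $y_1(t)\ge A_n/N^2$.*

*Proof.* Implied constants depend only on the machine.

**The spline.** Let $S$ be the sum of three independent uniform variables on $\{0,\dots,N-1\}$. For $t\in\mathbb Z$ put $B(t)=N\Pr[S=t]$. Then $B\ge0$ is supported on $[0,3N-3]$, has sum $N$, and satisfies $B(0)=N^{-2}$.

The residue of $S$ modulo $N$ is uniform and is independent of each single summand. So the conditional mean of $S$ given its residue is $\mu=3(N-1)/2$. These two facts say that
$$\sum_{k\in\mathbb Z}B(t-kN)=1,\qquad\sum_{k\in\mathbb Z}(kN+\mu)B(t-kN)=t. \tag{4}$$

Since $N^2B$ is the threefold convolution of the indicator of $\{0,\dots,N-1\}$, the function $N^2\Delta^3B$ equals $1,-3,3,-1$ at $-3,\ N-3,\ 2N-3,\ 3N-3$ and vanishes elsewhere. Let
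$$g=\Delta^2B,\qquad\gamma_j=\tfrac12\Delta^2g(j-1).$$
Then $g$ is supported on $[-2,3N-3]$. There are eight nonzero $\gamma_j$, each of size $O(N^{-2})$ and with $-3\le j\le3N-2$. Below, $j$ ranges over these eight indices.

As $\gamma$ is a second difference of a finitely supported function, $\sum_j\gamma_j=\sum_jj\gamma_j=0$. It follows that $g(t)=\sum_j\gamma_j|t-j|$, because both sides have the same second differences and vanish for very negative $t$.

**Truncated ramps.** Define
$$\psi_j(t)=\sum_{|k|\le4}\frac{kN+\mu-j}{N}\,B(t-kN).$$
The coefficients are $O(1)$, and $\psi_j$ is supported in $[-4N,7N)$. We claim that
$$g(t)=\sum_jN\gamma_j|\psi_j(t)|\qquad\text{for all }t\in\mathbb Z. \tag{5}$$

Only indices $k$ with $t/N-3<k\le t/N$ contribute to (4). For $-2N\le t\le4N$, all of these have $|k|\le4$. Hence $\psi_j(t)=(t-j)/N$ there, and (5) holds.

For $t>4N$, only $k\ge2$ contribute, so every $\psi_j(t)$ is nonnegative. For $t<-2N$, only $k\le-3$ contribute, so every $\psi_j(t)$ is nonpositive. In both cases $|\psi_j(t)|$ is affine in $j$. The right side of (5) therefore vanishes, as does $g(t)$.

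**The signals.** Let $v(m)=c(\lfloor m/4\rfloor)$ for $m\ge0$. For each residue $r$ modulo $12$ and each $|k|\le4$, define
$$z_{r,k}(t)=\sum_{m\ge0,\ m\equiv r}v(m)\,B\big(t-(m+k)N\big).$$
Let $z(t)$ be the concatenation of these vectors. Its dimension does not depend on $N$.

The vector $Z_{r,j}(t)=\sum_{m\equiv r}v(m)\psi_j(t-mN)$ is a linear function of $z(t)$ with coefficients $O(1)$. At most one of its summands is nonzero, since the support of $\psi_j$ is shorter than $12N$. So for every linear form $\chi$, (5) gives
$$\sum_{m\equiv r}|\chi(v(m))|\,g(t-mN)=\sum_jN\gamma_j\,|\chi(Z_{r,j}(t))|. \tag{6}$$

Now let $t\ge7N$. Then $g(t-mN)\ne0$ forces $m\ge5$, and
$$\Delta^2z_{r,k}(t)=\sum_{m\ge5,\ m\equiv r+k}v(m-k)\,g(t-mN).$$
For these $m$, the difference $\lfloor(m-k)/4\rfloor-\lfloor m/4\rfloor$ lies in $\{-1,0,1\}$ and depends only on $r$ and $k$. By Lemma 2, $v(m-k)$ is therefore a fixed one-layer function of $v(m)$.

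On nonnegative vectors, each coordinate of a one-layer map is a linear combination of absolute values of linear forms. Indeed, $\chi_+=(\chi+|\chi|)/2$, and every coordinate of the argument equals its own absolute value. Applying (6) with residue $r+k$, and writing $|w|=w_++(-w)_+$, we obtain
$$\Delta^2z(t)=Q\,(Pz(t))_+\qquad(t\ge7N).$$
The rational matrices $P$ and $Q$ do not depend on the run, and their dimensions do not depend on $N$. Their entries are $O(1)$ and $O(1/N)$ respectively.

**The output.** Prepend to $P$ a row that extracts the $q^*$ coordinate of $\sum_rz_{r,0}$, and prepend a zero column to $Q$. Set $y(t)=Pz(t+7N-2)$ and $K=PQ$. Then (2) holds for $t\ge2$, and the entries of $K$ are $O(1/N)$.

Part (a) holds because $y(2)$ and $y(3)$ involve only finitely many steps of the run. Part (b) follows from $\|c(n)\|_\infty\le A_n$ and $\sum_tB(t)=N$. Finally,
$$y_1(t)=\sum_{n\in V}A_n\sum_{m=4n}^{4n+3}B(t+7N-2-mN).$$
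The term for $n$ first becomes nonzero at $t=(4n-7)N+2$, where it equals $A_n/N^2$. This time exceeds $nN$ because $n\ge3$. Parts (c), (d) and (e) follow. ∎

## C Markets That Simulate Counter Machines

Throughout this appendix, $D=12$ and $\eta\in(0,1]$ is rational. We first describe the workers, then assemble the market, and close with the proofs of Theorems 2 and 3.

### C.1 Workers described by one number

Let $2\le\ell\le5$ and $\theta\ge\ell/12$. A worker of *type* $(\ell,\theta)$ has pure reference point $\theta$. It is *in state* $m$ if it puts mass $m$ on each of the $\ell$ lowest thresholds and mass $1-\ell m$ on $\theta$. Its *exposure* to the offer $a$ through round $t$ is
$$E(a)=\eta a\sum_{\tau\le t}\sum_i\omega_{ij}x_{i,a}^{(\tau)}.$$

**Lemma 4.** *For a worker of type $(\ell,\theta)$, let $E_0=E(\frac{\ell-1}{12})$ and $\bar E=\sum_{a<\theta}E(a)$. Suppose that $E(a)=0$ for $a<\frac{\ell-1}{12}$ and that $\bar E\le(\ell+1)E_0$. Then in round $t+1$ the worker is in state*
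$$m=\min\Big\{\frac{\bar E}{\ell+1},\frac1\ell\Big\}.$$

*Proof.* Normalize the score of threshold $0$ to zero. The $\ell$ lowest thresholds have score $0$, and $\theta$ has score $1-\bar E$. All other scores are at most $-E_0\le-m$. Since $(1-\bar E+m)_+=1-\ell m$, the projection has $\lambda=-m$. ∎

### C.2 Realizing an arbitrary small matrix

For each $k\in\{1,\dots,d\}$, create two *signal firms* $L_k$ and $H_k$, both with pure reference point $0$. Their probes are $a_{L_k}=2/3$ and $a_{H_k}=3/4$.

A *coupler* is a worker of type $(\ell,1)$. In state $m$, a coupler $j$ contributes $\omega_{ij}G_i(\ell)\,m$ to $u_i(a_i)-u_i(0)$, where $G_i(\ell)=(1-a_i)\ell-1$:

| | $\ell=2$ | $\ell=3$ | $\ell=4$ | $\ell=5$ |
|---|---|---|---|---|
| $G_{L_k}(\ell)$ | $-1/3$ | $0$ | $1/3$ | $2/3$ |
| $G_{H_k}(\ell)$ | $-1/2$ | $-1/4$ | $0$ | $1/4$ |

For signal firms $i$ and $i'$, define
$$W_{ii'}=\frac{\eta^2}{2}\sum_{\text{couplers }j}\frac{\omega_{ij}\,\omega_{i'j}\,G_i(\ell_j)\,a_{i'}}{\ell_j+1}.$$

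**Lemma 5.** *Let $K\in\mathbb Q^{d\times d}$ have entries bounded in absolute value by a rational $\beta>0$. There are at most $24d^2$ couplers, with rational weights $O_{d,\eta}(\sqrt\beta)$, such that*
$$W_{i,L_{k'}}+W_{i,H_{k'}}=K_{kk'}\qquad\text{for all }k,k'\text{ and }i\in\{L_k,H_k\}.$$

*Proof.* A coupler joined with equal weight $\omega$ to a set of firms adds $\kappa\,G_i(\ell)\,a_{i'}$ to $W_{ii'}$ for all $i,i'$ in that set, where $\kappa=\eta^2\omega^2/(2\ell+2)$. Every nonnegative rational is a sum of four rational squares, by Lagrange's theorem. So a bundle of at most four such couplers realizes any rational $\kappa\ge0$. We use the following bundles.

1. For each $k,k'$, take $\ell=4$ on $\{L_k,H_{k'}\}$ to make $W_{L_k,H_{k'}}=K_{kk'}+\beta\ge0$. The only other effect is to increase $W_{L_k,L_k}$.
2. For each $k$, cancel the total increase with $\ell=2$ on $\{L_k\}$.
3. Take $\ell=2$ on $\{L_1,\dots,L_d\}$ to subtract $\beta$ from every $W_{L_k,L_{k'}}$.
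4. For each $k,k'$, take $\ell=3$ on $\{H_k,L_{k'}\}$ to make $W_{H_k,L_{k'}}=K_{kk'}-\beta\le0$. The only other effect is to decrease $W_{H_k,H_k}$.
5. For each $k$, cancel the total decrease with $\ell=5$ on $\{H_k\}$.
6. Take $\ell=5$ on $\{H_1,\dots,H_d\}$ to add $\beta$ to every $W_{H_k,H_{k'}}$.

The required identities now hold. There are $2(d^2+d+1)\le6d^2$ bundles, each with $\kappa=O(d\beta)$. ∎

### C.3 The market

Fix a machine, take $d$ and $C$ from Lemma 3, and set
$$\rho=\frac{1}{10^4d^2},\qquad m_0=\frac{\eta\rho}{72},\qquad\delta=\frac{\eta\rho\,m_0}{2}.$$
Apply Lemma 5 to the matrix of Lemma 3 with $\beta=C/N$. Choose $N\ge60/\eta$ so large that each signal firm has total weight at most $\rho/200$ to couplers. Then add the following agents.

- Each signal firm $i$ has its own *anchor*, a worker of type $(2,a_i)$ joined to it with weight $\rho$.
- An *output worker* $w^*$ of type $(3,3/4)$ is joined to $L_1$ with weight $\rho/200$.
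- A worker $w_0$, with pure reference point $0$, is joined to each signal firm $i$ with the weight $P_i$ defined by
$$a_iP_i=\rho(1-a_i-m_0)+m_0\sum_{\text{couplers }j}\omega_{ij}G_i(\ell_j). \tag{7}$$
- Each *typed* worker (a coupler, an anchor or $w^*$) has its own *primer*. This is a firm with pure reference point $0$, joined to that worker with weight $\rho$ and to $w_0$ with weight $11\rho$.
- For Theorem 2 only, a firm $f^*$ with pure reference point $3/4$ is joined to $w^*$ with weight $1/2$. It is also joined, with weight $P^*=(3-30m_0)/14$, to a worker $w^\circ$ with pure reference point $1/6$.

From these definitions,
$$|a_iP_i-\rho(1-a_i)|\le\frac{\rho}{1000},\qquad 0.33\rho\le P_i\le\rho,\qquad\frac15<P^*<\frac14.$$
There are at most $27d^2$ typed workers. The total weight of the market is at most $324d^2\rho+5d\rho+3/4<1$, and the number of agents is bounded independently of $\eta$.

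**Initial strategies.** Let $y$ be a rational solution of (2) with $y_1\ge0$ and $\sum_{t\ge2}\|y(t)\|_\infty\le\delta$. In round 1, the signal firms, $w_0$, $f^*$ and $w^\circ$ play their reference points.

We prescribe the states of the typed workers in rounds 1 and 2. For the couplers and $w^*$, both states are $m_0$. For the anchors of $L_k$ and $H_k$, they are
$$m_0-\frac{2y_k(2)}{\eta\rho}\qquad\text{and}\qquad m_0-\frac{2\Delta y_k(2)}{\eta\rho}. \tag{8}$$
All these numbers lie in $[0,2m_0]$.

The first state is simply the worker's initial strategy. To produce a second state $m$, the worker's primer offers $(\ell-1)/12$ in round 1 with probability
$$\frac{12(\ell+1)m}{\eta\rho(\ell-1)}\le1,$$
and offers $0$ otherwise. Then $E_0=\bar E=(\ell+1)m$, and Lemma 4 applies.

Let $q(t)$ be the probability that $f^*$ offers $1/6$ in round $t$, with $q=0$ if $f^*$ is absent.

**Lemma 6.** *Let $t\ge1$. Suppose $f^*$ is absent or offers only $1/6$ and $3/4$ through round $t$. Then in round $t+1$, the firms $L_k$ and $H_k$ offer their probes with probability $y_k(t+1)_+$ and otherwise offer $0$. In that round, $w^*$ is in state*
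$$m^*(t+1)=\min\Big\{\frac13,\ m_0+\frac{\eta}{48}\sum_{\tau\le t}q(\tau)+\frac{\eta\rho}{1200}\sum_{\tau=2}^ty_1(\tau)\Big\}. \tag{9}$$

*Proof.* By Claim 1(c), $w_0$ always plays $0$. A primer therefore earns at least $11\rho$ from the offer $0$ and at most $\frac{11}{12}\cdot12\rho$ from any other offer. So primers offer $0$ from round 2 on. We now use induction on $t$, assuming that the signal firms have played as stated through round $t$.

**Workers.** After round 1, an anchor is offered only $0$ and $a_i$, so it remains in its second state.

The probes add at most $\delta\le m_0$ to the total exposure of a coupler or of $w^*$. These workers have $E_0\ge(\ell+1)m_0$, and offers of $1/6$ to $w^*$ count towards its $E_0$. So Lemma 4 applies through round $t+1$. For $w^*$ it gives (9). A coupler's state stays at most $2m_0$, and
$$\Delta m_j(\tau)=\frac{\eta}{\ell_j+1}\sum_{\text{signal firms }i'}\omega_{i'j}\,a_{i'}\,x^{(\tau)}_{i',a_{i'}}\qquad(2\le\tau\le t). \tag{10}$$

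**Other offers.** Fix a signal firm $i\in\{L_k,H_k\}$ and a round $\tau\le t$. We have $u_i(0)\ge P_i$. The couplers and $w^*$ have total weight at most $\rho/100$ to $i$, and the anchor accepts offers below $a_i$ with probability at most $4m_0$. So for $0<a<a_i$,
$$u_i(a)\le\tfrac{11}{12}(P_i+0.02\rho)\le P_i.$$
For $a>a_i$,
$$u_i(a)\le\big(1-a_i-\tfrac1{12}\big)(P_i+1.01\rho)\le(1-a_i)P_i+\rho(1-a_i-0.07)\le P_i.$$
Thus no offer other than the probe earns more than the offer $0$.

**The probe.** Define
$$\sigma_i(\tau)=\frac\eta2\sum_{\tau'<\tau}\big(u_i^{(\tau')}(a_i)-u_i^{(\tau')}(0)\big),$$
and let $\hat m_i$ be the state of the anchor of $i$. The worker $w^*$ contributes nothing to $\sigma_{L_1}$, because $G_{L_1}(3)=0$. By (7), for $\tau\le t$,
$$\Delta\sigma_i(\tau)=\frac\eta2\Big(-\rho\big(\hat m_i(\tau)-m_0\big)+\sum_{\text{couplers }j}\omega_{ij}G_i(\ell_j)\big(m_j(\tau)-m_0\big)\Big).$$
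By (8), $\sigma_i(2)=y_k(2)$ and $\sigma_i(3)=y_k(3)$. For $2\le\tau\le t-1$, equation (10) and Lemma 5 give
$$\Delta^2\sigma_i(\tau)=\sum_{k'}\big(W_{i,L_{k'}}+W_{i,H_{k'}}\big)y_{k'}(\tau)_+=\Delta^2y_k(\tau).$$
Hence $\sigma_i(t+1)=y_k(t+1)$.

Up to a common constant, the firm's scores in round $t+1$ are therefore $1$ at the offer $0$, $2y_k(t+1)$ at the probe, and at most $0$ elsewhere. Since $|y_k(t+1)|<1$, the projection has $\lambda=y_k(t+1)_+$. This is the stated strategy. ∎

### C.4 Proofs of the main theorems

*Proof of Theorem 2.* Take a universal counter machine. Add a new counter $r_0$, initially zero, that is incremented after every instruction. Let $q^*$ be the halting state, which we make increment $r_0$ forever. Including the three idle steps, $\sum_nA_n\le7$ on every input.

Let $T=\min V$, so that $T<\infty$ exactly when the machine halts. Multiply the solution from Lemma 3 by $\delta/(7CN)$, which preserves (2). Use the market and initial profile of Appendix C.3, including $f^*$. The market does not depend on the input.

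**The play of $f^*$.** We show by induction that $f^*$ offers only $1/6$ and $3/4$, with
$$q(t+1)=\min\Big\{1,\ \frac{5\eta}{8}\sum_{\tau\le t}\big(m^*(\tau)-m_0\big)\Big\}. \tag{11}$$
Suppose $f^*$ has played this way through round $t$. Then Lemma 6 applies, and $w^\circ$ keeps the threshold $1/6$ by Claim 1(c). In each of these rounds, the utilities of $f^*$ are $u(0)=m^*/2$, $u(\frac1{12})=\frac{11}{12}m^*$, and
$$u(a)=\begin{cases}(1-a)\big(P^*+\frac32m^*\big)&\text{for }\frac16\le a<\frac34,\\[2pt](1-a)\big(P^*+\frac12\big)&\text{for }a\ge\frac34.\end{cases}$$
The choice of $P^*$ gives
$$u(\tfrac16)-u(\tfrac34)=\tfrac54(m^*-m_0)\ge0.$$
Every other offer below $3/4$ earns at least $1/60$ less than the offer $1/6$. Every offer above $3/4$ earns at least $1/60$ less than the offer $3/4$.

If $t\le N$, then Lemma 3(d), (9) and the induction hypothesis give $m^*=m_0$ in all rounds so far. By Claim 1(c), $f^*$ offers $3/4$ in round $t+1$, in agreement with (11). If $t>N\ge60/\eta$, Claim 1(a) excludes all other offers, and Claim 1(b) gives (11).

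**The limit.** If $T=\infty$, then $y_1=0$, so $m^*=m_0$ and $q=0$ forever. If $T<\infty$, then $y_1$ is positive in some round. Afterwards $m^*-m_0$ is bounded below by a positive number. By (11), $q$ is eventually $1$, and by (9), $m^*$ is eventually $1/3$. This proves the two numbered statements.

**The convergence time.** Suppose $T<\infty$. The sequence $m^*$ is nondecreasing. Let $t_1$ be the first round with $m^*>1/12$, and let $t_2$ be the last round with $m^*\le1/6$. Since $m^*=m_0$ through round $NT$, we have $t_2\ge T$.

Between rounds $t_1-1$ and $t_2+1$, the state rises by more than $1/12$. By (9),
$$\frac{\eta}{48}(t_2-t_1+2)+m_0>\frac1{12},$$
so $t_2-t_1\ge1.9/\eta$. From round $t_1$ on, $m^*-m_0\ge0.08$. Hence (11) gives $q(t_2)\ge\frac58\cdot1.9\cdot0.08=0.095$.

In round $t_2$, the worker $w^*$ rejects $1/6$ with probability at least $1/2$. Switching to threshold $0$ would gain it at least
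$$\tfrac12\cdot\tfrac16\cdot0.095\cdot\tfrac12>\tfrac1{300}.$$
So $t_{1/300}>T$. A computable bound on $t_{1/300}$ would therefore decide the halting problem. ∎

*Proof of Theorem 3.* Let $\mathcal H\subset\mathbb N$ be recursively enumerable and undecidable, and let $\Omega=\sum_{k\in\mathcal H}2^{-k}$. This number is irrational, since $\mathcal H$ is not eventually periodic. It is not computable, since the binary digits of a computable irrational are computable.

Take a counter machine that lists $\mathcal H$ without repetition. Add a counter $r_0$ and a spare copy of it, and increment both after every instruction. Whenever an element $k$ is listed, with $r_0=s$ say, pause and run four loops that move $r_0$ along
$$s\ \to\ s+k\ \to\ k\ \to\ s+k\ \to\ s.$$
Each loop transfers the counter holding $k$, or the spare copy of $s$, to or from a scratch counter, and changes $r_0$ by one per iteration. Visit $q^*$ once, between the second and third loops.

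This pause contributes $O(2^{-s}+2^{-k})$ to $\sum_nA_n$, and no value of $s$ or of $k$ occurs twice. The steps outside the pauses contribute a geometric series. Hence $\sum_nA_n<\infty$, and $\sum_{n\in V}A_n=\Omega$.

Multiply the solution from Lemma 3 by a rational $\zeta>0$ small enough that $\sum_t\|y(t)\|_\infty\le\delta$. Use the market of Appendix C.3 without $f^*$ and $w^\circ$. By (9) and Lemma 3(c), the probability that $w^*$ assigns to threshold $0$ converges to
$$m_0+\frac{\eta\rho\,\zeta N}{300}\,\Omega,$$
which is not computable.

Now suppose $k\in\mathcal H$ causes a visit to $q^*$ at step $n$. By Lemma 3(e), in some round $t\ge n$ the firm $L_1$ offers $2/3$ with probability at least $\zeta2^{-k}/N^2$. Since $m^*\le2m_0$, the worker $w^*$ rejects this offer with probability more than $1/2$. By switching to threshold $0$ it would gain more than
$$\epsilon_k=\frac{\rho\,\zeta\,2^{-k}}{600N^2}.$$
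Hence $t_{\epsilon_k}>n$. A computable bound on the convergence time would let us decide whether $k\in\mathcal H$ by running the machine for that many steps. ∎

*Proof of Corollary 5.* Given a rational market and initial profile, let $R$ be a common denominator of all weights and initial probabilities. Replace each agent by $R^2$ copies, indexed by $(s,r)\in\{1,\dots,R\}\times\mathbb Z_R$, with the same reference point. Give each copy a pure initial action depending only on $s$, so that the average over $s$ is the original initial strategy.

Join copy $(s,r)$ of firm $i$ to copy $(s',r')$ of worker $j$, with weight $R^{-2}$, exactly when $r-r'\in\{1,\dots,R\omega_{ij}\}$ modulo $R$. In round 1, every copy has the same utility vector as its original. By induction, every copy has the same strategy and utility vector as its original from round 2 on. Apply this to the constructions of Theorems 2 and 3. ∎

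## D Zero Reference Points Give Computable Limits

Assume that every worker has reference point $\mathbf 0$, and keep the notation $w_j$ and $b_i$ from Appendix A.

Call a sequence *real-exponential* if, apart from finitely many initial terms, it is a finite sum $\sum_\nu R_\nu(t)\beta_\nu^t$, where the bases $\beta_\nu$ and the coefficients of the polynomials $R_\nu$ are real algebraic numbers. Such sequences are closed under sums, products and partial summation.

Given such a representation, one can decide whether the sequence is nonnegative from a specified time on. Treat even and odd $t$ separately, and merge bases of equal absolute value. Either the resulting expression vanishes, or its leading term dominates after a computable time. The finitely many earlier terms can be checked directly.

**Lemma 7.** *All supports are eventually constant, and every coordinate of every strategy and score is real-exponential.*

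*Proof.* A worker's scores are nonincreasing in $\theta$, and are equal at $0$ and $1/D$. The same is therefore true of its probabilities for $t\ge2$. So its support is eventually $\{0,\dots,w_j\}$, with $w_j\ge1/D$.

Fix a firm $i$, and let $F(a)=\sum_j\omega_{ij}\lim_tF_j^{(t)}(a)$. This function is positive, nondecreasing and concave on $\mathcal A$. The firm's limiting utility is $u(a)=(1-a)F(a)$. With $h=1/D$, its second difference is
$$(1-a)\big(F(a+h)-2F(a)+F(a-h)\big)-h\big(F(a+h)-F(a-h)\big)\le0.$$
If this vanishes, then $F(a+h)=F(a-h)$, and so $u(a+h)<u(a-h)$. Hence $u$ has at most two maximizers, and if there are two they are adjacent.

The offer $0$ is not a maximizer, because $u(h)=2(1-h)u(0)>u(0)$. By the proof of Theorem 1, the firm therefore converges to the pure offer $b_i$, which is a maximizer. Higher offers are strictly worse. By Claim 1(a), the firm eventually uses only $b_i-h$ and $b_i$.

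Let $p_i(t)$ be its mass on $b_i-h$. By Lemma 1, the utility difference between these two offers is eventually monotone, so it eventually has constant sign. By Claim 1(b), $p_i(t)$ is eventually monotone. Since $p_i(t)\to0$, it is either eventually zero or eventually in $(0,1)$. Thus all supports are eventually constant.

Consider this final phase, and fix $b\in\mathcal A\setminus\{0\}$. A worker with $w_j=b$ rejects only the offer $b-h$, which comes only from firms with $b_i=b$. Its support has $Db+1$ elements, so
$$\Delta x_{j,b}=-\eta\,\frac{Db}{Db+1}\,(b-h)\sum_{i:\,b_i=b}\omega_{ij}p_i,$$
and the lost mass is shared equally by its lower thresholds. For a firm with $b_i=b$ that still mixes,
$$\Delta p_i=\text{constant}-\frac\eta2(1-b+h)\sum_{j:\,w_j=b}\omega_{ij}x_{j,b}.$$

The vector $p$ of these mixing firms thus satisfies $\Delta^2p=\kappa_b\Gamma\Gamma^{\mathsf T}p$, where $\kappa_b\ge0$ is rational and $\Gamma$ is a submatrix of $(\omega_{ij})$. The matrix $\kappa_b\Gamma\Gamma^{\mathsf T}$ has eigenvalues $\xi\ge0$, so the recurrence has the real characteristic roots $1\pm\sqrt\xi$. Hence $p$ is real-exponential. All other strategy coordinates, and all scores, are obtained from these sequences by rational affine combinations and partial summation. ∎

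*Proof of Theorem 4.* For $t_0=2,3,\dots$, carry out the following test. Freeze each agent's support $S$ at its value in round $t_0$. Continue the dynamics using $x_a=s_a-\lambda$ on $S$ and $x_a=0$ elsewhere, where
$$\lambda=\frac{1}{|S|}\Big(\sum_{a\in S}s_a-1\Big).$$
This is an affine recurrence with rational coefficients, so its closed form can be computed. If only real bases occur in it, decide whether, for all agents and all $t\ge t_0$, we have $s_a\ge\lambda$ on $S$ and $s_a\le\lambda$ off $S$. Stop if these inequalities hold.

When the test succeeds, the frozen dynamics agree with (1) forever. By Lemma 7, it succeeds for some $t_0$. We then have a closed form for the whole run.

The strategies converge by Theorem 1. Each coordinate is therefore a constant plus terms whose bases have absolute value below one. The constants give the limit, and convergence is geometric. Since gains from deviation are Lipschitz in the profile, $t_\epsilon=O(\log(1/\epsilon))$.

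Finally, the gain from each pure deviation is a polynomial in the strategies, so it is real-exponential. For each $t$ we can therefore decide whether all gains are at most $\epsilon$ from round $t$ on. The least such $t$ is $t_\epsilon$. ∎
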